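# Lower Bounds for Differentially Private All-Pairs Shortest Distances on Low Tree-Width Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebrahimi, Tofighi Mohammadi and Kermani [1] release all distances of an $n$-vertex graph of tree-width $p$ with error $\tilde O(p^2/\varepsilon)$, by adding Laplace noise to shortcuts chosen from the public topology. We prove that this design cannot do better, up to logarithmic factors. Consider any mechanism that fixes a list of distances in subgraphs without looking at the weights, adds independent Laplace noise calibrated to their sensitivity, and post-processes arbitrarily. Its worst-case error is $\tilde\Omega(\min\{p^2,n^{2/3}\}/\varepsilon)$. With Gaussian noise it is $\tilde\Omega(\min\{p,n^{1/2}\}/\varepsilon)$. Known mechanisms of this form match both bounds up to logarithmic factors.

We also prove a bound for unrestricted mechanisms. For $\log n\le p\le n^{1/3}$ and $\varepsilon\le1$, pure differential privacy requires error $\Omega(\sqrt{p/\log p}\,\log^{3/2}n/\varepsilon)$. This exceeds the known bound in terms of $p$ by a factor of $\log^{3/2}n$.

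## I. Introduction

### A. Differential Privacy

A randomized algorithm is differentially private [12] if a small change of its input has little effect on the distribution of its output. This requirement limits accuracy. One can ask for the limit over all private algorithms, or over all algorithms of a given design. The second kind of limit tells us whether tuning a known method can still help. We prove one bound of each kind.

### B. Sensitivity

The most common design has three stages. It computes a vector of statistics, adds noise in proportion to how far one individual can move this vector, and derives its answers from the noisy vector. The designer is free in the first and last stages. A lower bound for this design must therefore cover every permitted choice of statistics and every way of decoding them.

### C. Differential privacy on graphs

In Sealfon's model [2], an undirected graph $G$ on $n$ vertices is public and its nonnegative edge weights $w$ are private. The all-pairs shortest distances (APSD) problem asks for estimates of all distances with small maximum additive error.

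For tree-width $p$, the algorithm of [1] follows the three-stage design. Its statistics are *shortcuts*, that is, distances between two vertices inside a public subgraph. Its error $O(p^2\log^4n/\varepsilon)$ meets the general bound $\tilde O(n^{2/3}/\varepsilon)$ of Chen et al. [3] at $p\approx n^{1/3}$. We study two questions raised by this result.

The first is whether better shortcuts or better post-processing can lower the factor $p^2$, or extend the useful range beyond $n^{1/3}$. Theorem 1 shows that they cannot, apart from logarithms, as long as the shortcuts are independent of the weights and receive independent Laplace noise.

The second is how large $p$ can be before these graphs become harder than trees for every mechanism. Under pure privacy with $\varepsilon\le1$, Theorem 2 shows that they are harder as soon as $p/\log n\to\infty$.

Section II reviews earlier work and Section III outlines the arguments. Section IV gives definitions. Section V states both theorems and derives them from lemmas, which are proved in the appendix.

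## II. Related Works

Sealfon [2] obtained polylogarithmic error on trees. Each of his estimates contains $O(\log n)$ Laplace variables of scale $O(\log n/\varepsilon)$, so a Chernoff bound gives maximum error $O(\log^2n/\varepsilon)$.

Chen et al. [3] release noisy edge weights and noisy distances between random landmarks. With Laplace or Gaussian noise, this gives error $\tilde O(n^{2/3}/\varepsilon)$ or $\tilde O(n^{1/2}/\varepsilon)$. Ebrahimi et al. [1] place shortcuts on recursive separators. Dinitz et al. [4] use similar shortcuts with Gaussian noise and obtain $\tilde O(p/\varepsilon)$. These four upper bounds are the ones that Theorem 1 matches.

Two recent algorithms leave this design and select edges privately. Fan, Liu and Zou [5] obtain error $n^{1/3+o(1)}/\varepsilon$ under approximate privacy. Tofighi Mohammadi and Ebrahimi [6] obtain $\tilde O(n^{1/3}/\varepsilon)$ under approximate privacy and $\tilde O(n^{1/2}/\varepsilon)$ under pure privacy. By Theorem 1, no choice of public shortcuts with independent Gaussian or Laplace noise reaches these respective rates.

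For arbitrary mechanisms, Chen et al. [3] proved an $\Omega(n^{1/6})$ lower bound. Bodwin et al. [7] raised it to $\tilde\Omega(n^{1/4})$, using a construction of Bodwin and Hoppenworth [8]. The version in [6] is $\Omega(n^{1/4}/(\varepsilon\sqrt{\log n}))$ on planar graphs. These have tree-width $O(\sqrt n)$, so it gives $\Omega(\sqrt{p/\log p}/\varepsilon)$ for tree-width $p\le\sqrt n$.

For fixed $\varepsilon$, Bairaktari, Dahl and Larsen [10] and Harrison and Leeman [11] proved an $\Omega(\log^2n)$ bound for prefix sums under pure privacy, and hence for distances on a path. The bound $\sqrt{p/\log p}$ exceeds this only when $p$ is above $\log^4n$.

Ashvinkumar et al. [9] study the tradeoff between the sensitivity and the hop count of shortcuts built with knowledge of the weights. Theorem 1 concerns shortcuts built without that knowledge, and it does not assume that the decoder uses few hops.

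## III. Technical Overview

The hard graph for Theorem 1 is a long sequence of layers of $b\approx p/2$ vertices, with all edges between consecutive layers.

**Example 1 (A hidden path).** Mark one random vertex in each layer. Make the marked path slower than the unmarked part of the graph, and make entering or leaving it very expensive. A shortest path of $G$ then follows the marked path only if both of its ends are marked. For fixed ends this has probability $b^{-2}$. Under other weights, however, all shortcuts of $G$ that cross a given layer use one common edge. They must therefore share one privacy budget, and only a $b^{-2}$ fraction of it is spent on the marked path.

Two obstacles separate this example from a proof.

1. If the length of the marked path is a plain sum, a decoder can add up noisy pieces of it, and their errors largely cancel.
2. A shortcut may be measured in any subgraph. The subgraph can have bottlenecks that force a path onto marked vertices, and it can lead the path back and forth across the layers.

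We proceed in three stages.

**Stage 1:** We replace the marked path by a chain of about $b^2$ gadgets, or about $b$ for Gaussian noise. The length of a gadget encodes the parity of $O(\log b)$ private bits.

**Stage 2:** We show that, in any subgraph, shortest paths rarely stay on marked vertices (Lemmas 2 and 3). As a result, only an $\tilde O(b^{-2})$ fraction of the budget goes to shortcuts that depend on three or more bits of a gadget (Lemma 4).

**Stage 3:** Noisy functions of two bits reveal almost nothing about a parity (Lemma 5). We can therefore change all the parities, one at a time, without the decoder noticing.

Theorem 2 uses a different graph. Its building block is a variant of the bit-reversal path system used in [6], which descends from [7], [8]. We arrange blocks in a binary tree so that a shortest path receives a new direction at each of $\Theta(\log n)$ levels, while the tree-width stays that of one block. The errors of the levels then add up. We prove this by telescoping over the tree, an idea we take from [10], [11]. A further factor $\sqrt{\log n}$ comes from letting the choice of one cheap edge encode many bits, as in packing arguments [14].

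## IV. Preliminaries

Logarithms are natural unless a base is shown. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, and also of $\log(1/\delta)$ in upper bounds for approximate privacy. We do not optimize constants.

### A. Graph Theory

We write $d_{H,w}(s,t)$ for the distance from $s$ to $t$ in a subgraph $H$ of $G$.

**Definition 1 (Tree-width).** A tree decomposition assigns a bag of vertices to each node of a tree. Every edge must lie inside a bag, and the bags containing any given vertex must form a nonempty subtree. The tree-width is at most $p$ if this can be done with bags of size at most $p+1$.

**Definition 2 (Shortcut).** A shortcut is a triple $q=(H,s,t)$, where $H$ is any subgraph of $G$ that contains an $s$–$t$ path. Its value is $d_q(w)=d_{H,w}(s,t)$.

Let $\Gamma_q$ be the union of the $s$–$t$ paths of $H$ with the fewest edges, directed from $s$ to $t$. The *grade* of a vertex of $\Gamma_q$ is its hop distance from $s$ in $H$. Each edge of $\Gamma_q$ raises the grade by one.

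### B. Differential Privacy

**Definition 3 (Privacy and error).** Weights $w,w'$ are neighbors if $\|w-w'\|_1\le1$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(w)\in S]\le e^\varepsilon\Pr[\mathcal M(w')\in S]+\delta$$
for all neighbors and all events $S$. The case $\delta=0$ is pure privacy. The mechanism has error $\alpha$ if, for every $w$, with probability at least $2/3$ all its estimates are within $\alpha$ of the true distances.

**Definition 4 (Shortcut mechanism).** Let $r\in\{1,2\}$. An $\ell_r$ shortcut mechanism with budget $\varepsilon$ works as follows.

1. It chooses a finite list of shortcuts $q$ with coefficients $c_q>0$, possibly at random, but independently of $w$. For each list it can choose, $f(w)=(c_qd_q(w))_q$ satisfies $\|f(w)-f(w')\|_r\le\varepsilon$ for all neighbors.
2. It computes $Y=f(w)+\xi$. The coordinates of $\xi$ are independent, standard Laplace if $r=1$ and standard Gaussian if $r=2$.
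3. It outputs an arbitrary randomized function of the list and $Y$.

The coefficients allow a different noise scale for each shortcut. For $r=1$, the condition in step 1 says exactly that $Y$ is $(\varepsilon,0)$-DP for that list. For $r=2$, it is implied by the usual calibration of the Gaussian mechanism with $\delta\le1/2$.

Since $f(\lambda w)=\lambda f(w)$ for $\lambda>0$, all weights $w,w'$ satisfy
$$\|f(w)-f(w')\|_r\le\varepsilon\|w-w'\|_1.\tag{1}$$

We use three standard facts. Below, TV means total variation distance.

**Proposition 1 (Shifting the noise).** For a fixed vector $a$, the TV between $\xi$ and $\xi+a$ is at most $\|a\|_r$.

**Proposition 2 (Composition and group privacy [13]).** Let $\mathcal M$ be $(\varepsilon,\delta)$-DP. Then $j$ independent runs of $\mathcal M$ are $(j\varepsilon,j\delta)$-DP. For inputs at distance at most an integer $g$, $\mathcal M$ satisfies the privacy inequality with parameters $(g\varepsilon,\ ge^{g\varepsilon}\delta)$.

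**Proposition 3 (Khintchine's inequality [15]).** A sum of $j$ independent uniform signs has expected absolute value at least $\sqrt{j/2}$.

## V. Main Results

### A. Shortcut Mechanisms

**Theorem 1 (Main theorem).** There are absolute constants $c,C>0$ with the following property. Let $r\in\{1,2\}$ and $\varepsilon>0$, and suppose that $u=\min\{p,n^{r/(r+2)}\}\ge C$. There is a graph with at most $n$ vertices and tree-width at most $p$ on which every $\ell_r$ shortcut mechanism with budget $\varepsilon$ has error at least
$$\frac{c\,u^{2/r}}{\varepsilon\log^{15}u}.$$

Here $u^{2/r}$ equals $\min\{p^2,n^{2/3}\}$ for Laplace noise and $\min\{p,n^{1/2}\}$ for Gaussian noise.

**The graph.** Set
$$b=\lfloor u/2\rfloor,\quad k=\lceil3\log_2b\rceil,\quad T=\lfloor b^{2/r}/k^{10}\rfloor,\quad \ell=2kT,\quad \beta=\frac{4k}b,\quad \tau=\frac1{\varepsilon k^5}.$$
We assume throughout that $b$ is large enough. In particular $\beta\le1/4$.

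The graph has layers $V_0,\dots,V_\ell$ of $b$ vertices each, and all edges between consecutive layers. It has at most $b^{1+2/r}\le n$ vertices. The bags $V_i\cup V_{i+1}$ show that its tree-width is less than $p$.

**The labels.** Independently *mark* each vertex with probability $\beta$, and give each marked vertex a uniform *track* $a(v)\in\{0,1\}$. The labels are *regular* if every layer contains both tracks and has at most $12k$ marked vertices. By a Chernoff bound, they fail to be regular with probability at most $3(\ell+1)e^{-2k}=o(1)$. After this test, reset $a(v)=0$ for the marked vertices of $V_0,V_{2k},V_{4k},\dots,V_\ell$.

**The weights.** The edges between $V_i$ and $V_{i+1}$ share a bit $x_i$. It is *free* if $i$ is even, and zero if $i$ is odd. For $1\le g\le T$, *gadget* $g$ consists of the edges between layers $V_{2k(g-1)}$ and $V_{2kg}$. It has $k$ free bits.

Number the vertices $1,2,\dots$, and put $\eta_v=n\tau3^v$. Every edge has base weight $W_1$, with the following additions.

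- A *crossing* edge, which has exactly one marked end $v$, receives $W_2+\eta_v$.
- An *inner* edge $vv'$, which has two marked ends in $V_i$ and $V_{i+1}$, receives $W_3$. It also receives a *penalty* $\tau$ if $a(v)\oplus a(v')\ne x_i$.

Choose $W_3$, then $W_2$, then $W_1$ sufficiently large. Simple paths are then compared lexicographically by their number of edges, number of crossing edges, number of inner edges, sum of the $\eta_v$, and total penalty.

Suppose the labels are regular. A shortest path between marked vertices $v\in V_0$ and $v'\in V_\ell$ has $\ell$ edges and only marked vertices. It enters and leaves each gadget on track 0. It therefore pays one penalty in a gadget whose bits have odd parity, and none in the others. Hence
$$d_{G,w}(v,v')=\ell(W_1+W_3)+\tau\cdot\#\{\text{gadgets of odd parity}\}.\tag{2}$$

We first bound the total coefficient of the shortcuts that could use one edge.

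**Lemma 1 (Load of an edge).** For every edge $e$, we have $\sum_{q:\,e\in\Gamma_q}c_q^r\le\varepsilon^r$.

For the next two lemmas, fix a shortcut $q=(H,s,t)$ and consider directed paths in $\Gamma_q$. A *run* of a path is a maximal sequence of consecutive marked vertices. The *cost* of a path is the sum of $n+|R|$ over its runs $R$. A path is *cheapest* if its cost is least among paths with the same ends.

For fixed ends, minimizing the cost is the same as minimizing first the crossing edges and then the inner edges. So every shortest $s$–$t$ path of $H$ is a cheapest path of $\Gamma_q$.

**Lemma 2 (Runs rarely extend).** Condition on a vertex $v$ of $\Gamma_q$ being marked. The probability that some cheapest $s$–$v$ path has a marked vertex just before $v$ is at most $2\beta$.

This bound does not depend on the length of $\Gamma_q$ or on its number of bottlenecks. It controls long runs. For short runs we use a deterministic statement.

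**Lemma 3 (Erasing a run).** Let $R$ be a run of a cheapest $s$–$t$ path $P$, and unmark the vertices of $R$. Then $P$ is still cheapest, and every cheapest $s$–$t$ path contains the first and last vertices of $R$.

Once the labels are fixed, $d_q$ is a function of the free bits. Call $q$ *bad for $g$* if this function depends on at least three bits of gadget $g$. Let $\lambda_g$ be the sum of $c_q^r$ over the shortcuts that are bad for $g$.

**Lemma 4 (Bad shortcuts have little budget).** For every fixed list and every gadget $g$, the expectation of $\lambda_g$ over the labels is $O(\varepsilon^rk^{11}/b^2)$.

**Lemma 5 (A parity is hidden).** Fix the list, regular labels, and all bits outside gadget $g$. Draw the free bits of $g$ uniformly subject to even parity, or uniformly subject to odd parity. The TV between the two resulting laws of $Y$ is at most $2^{-k}+288k^3\tau\lambda_g^{1/r}$.

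*Proof of Theorem 1.* Consider two distributions of the bits, each with independent gadgets. In the first, every gadget is uniform subject to even parity. In the second, every gadget is uniform subject to odd parity. For a fixed list and regular labels, let $\vartheta$ be the TV between the two laws of $Y$. Put $\vartheta=0$ for irregular labels.

Change one gadget at a time and apply Lemma 5. Then average over the list and the labels, which are independent. Lemma 4 and Jensen's inequality give
$$\mathbb E\vartheta\le T\left(2^{-k}+O(k^9b^{-2/r})\right)=O(1/k).$$

Suppose the error is less than $T\tau/2$. For any fixed regular labels, (2) shows that one estimated distance identifies the distribution with probability at least $2/3$ in both cases. So the average of $\vartheta$ over the list is at least $1/3$, and $\mathbb E\vartheta\ge1/3-o(1)$. This is a contradiction for large $b$. The error is therefore at least $T\tau/2\ge b^{2/r}/(4\varepsilon k^{15})$. $\square$

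### B. Arbitrary Mechanisms

We now drop every restriction on the form of the mechanism.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $p\le n^{1/3}$, $0<\varepsilon\le1$ and $\delta\ge0$. Suppose that
$$\kappa=\min\{p,\ \log n,\ \log(\varepsilon/\delta)\}\ge C,$$
where $\log(\varepsilon/0)=\infty$. There is a graph with at most $n$ vertices and tree-width at most $p$ on which every $(\varepsilon,\delta)$-DP mechanism has error at least
$$\frac c\varepsilon\sqrt{\frac{p\,\kappa}{\log(2p/\kappa)}}\;\log n.$$

For $\delta=0$ and $p=j\log n$ with $j\ge1$, the bound is $\Omega(\sqrt{j/\log(2j)}\,\log^2n/\varepsilon)$. It outgrows the error on trees whenever $j\to\infty$.

The notation from here on is independent of Section V-A. Let $k$ be the largest power of two at most $\kappa/24$. Let $L=2^m$ be the largest power of two at most $p/(6k)$, so that $L\ge4$. Set
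$$P=kL,\qquad h=\lfloor\tfrac14\log_2n\rfloor,\qquad\gamma=10^{-6},\qquad\Delta=\Big\lfloor\frac{\gamma^2k}{4032\,\varepsilon}\Big\rfloor.$$
We have $\Delta\ge1$ if $C$ is large enough.

**Blocks and routes.** There is one *block* for each dyadic interval $I\subseteq[0,1)$ of length $2^{-j}$, where $0\le j<h$ is its *depth*. A block has layers $0,\dots,L$, and *step* $t$ leads from layer $t$ to layer $t+1$.

Divide $I$ into $P$ equal *cells*, numbered $0,\dots,P-1$ from the left. The right endpoint of cell $\theta$ is a *threshold* of step $\operatorname{rev}(\theta\bmod L)$, where $\operatorname{rev}$ reverses $m$ binary digits. Each step has $k$ thresholds.

A *route* is a pair $(s,\mu)$, where $s\in\{0,\dots,P-1\}$ and $\mu$ is the midpoint of a cell of a block of depth $h-1$. The route starts at height $s$ and crosses the $h$ blocks containing $\mu$, in order of depth. At each step it rises by the number of thresholds of that step that lie below $\mu$. Its total rise in $I$ is thus the index of the cell of $I$ containing $\mu$.

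Let $I$ have depth $j$, and let $\mu$ range over $I$. The total rise in the block of depth $j'<j$ varies by at most $P2^{j'-j}$, and these numbers sum to less than $P$. So the heights of all routes inside block $I$ lie in a set $Y_I$ of $3P$ consecutive integers.

**The graph.** Each layer of block $I$ has one vertex for each height in $Y_I$. In each step, an *arc* of rise $z\in\{0,\dots,k\}$ joins height $y$ to height $y+z$ whenever both exist. Its weight is $K\phi(z)$, where $\phi(z)$ is the sum of the $z$ smallest thresholds of the step. The last layer of a block is joined to the first layer of each child by zero-weight edges between equal heights. All edges are undirected.

The steps $L/2,\ L/2+m,\ L/2+2m,\dots$ below $L$ are *data steps*. There are $d=\lceil L/(2m)\rceil$ of them. Each vertex $v$ at the end of a data step holds a private vector $X_v\in\{-1,1\}^{k+1}$, with one sign for each rise.

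Replace the arcs into such a vertex $v$ by $2^{k+1}$ *selector* vertices $v_x$, one for each $x\in\{-1,1\}^{k+1}$.

- The tail of the former arc of rise $z$ is joined to $v_x$ with weight $K\phi(z)+\Delta x_z$.
- The edge $v_xv$ has weight $0$ if $x=X_v$, and $2\Delta$ otherwise.

Finally, add $W$ to the weight of every edge. We keep the name "arc" for the replaced arcs, and say that the arc of rise $z$ into $v$ carries the sign $X_{v,z}$. Changing a whole vector $X_v$ moves the weights by at most $4\Delta$ in $\ell_1$.

**Lemma 6 (Routes are shortest paths).** The graph has at most $n$ vertices and tree-width at most $p$. For suitable $K$ and $W$, the distance between the ends of route $(s,\mu)$ is a public number plus $\Delta F(s,\mu)$, where $F(s,\mu)$ is the sum of the signs on the route.

Inside block $I$, a route depends only on $s$ and on the cell $\theta$ containing $\mu$. Let $F_I(s,\theta)$ be the sum of its signs in that block. Consider the $N=P^2/2$ differences
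$$D_{I,s,i}=F_I(s,2i+1)-F_I(s,2i),\qquad 0\le s<P,\quad 0\le i<P/2.$$
Write them as $A_IX_I$, where $X_I$ lists the $M=3P(k+1)d$ signs of the block.

**Lemma 7 (The differences overlap little).** Every row of $A_I$ has exactly $2d$ nonzero entries, each equal to $\pm1$. Moreover, $\|A_I^{\mathsf T}A_I\|_F^2\le50L^2M$.

Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with error $\alpha$. Let $\mathcal M'$ return the coordinatewise median of 63 independent runs. It is $(63\varepsilon,63\delta)$-DP. By Hoeffding's inequality, its maximum error exceeds $\alpha$ with probability at most $e^{-63/18}<1/32$.

Draw all signs independently and uniformly. Let $O_I$ consist of the output of $\mathcal M'$ and all signs outside block $I$. Put $\bar X_I=\mathbb E[X_I\mid O_I]$.

**Lemma 8 (The signs stay uncertain).** If $C$ is large enough, then $\mathbb E\|\bar X_I\|_2^2\le\gamma M$ for every block $I$.

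*Proof of Theorem 2.* By Lemma 6, the output of $\mathcal M'$ gives estimates $\hat F$ of $F$. On an event $\mathcal G$ of probability at least $31/32$, all of them are within $\alpha/\Delta$.

For a dyadic interval $J$, let $R(s,J)$ be the maximum of $\hat F(s,\mu)-F(s,\mu)$ over routes with $\mu\in J$. If $J_0,J_1$ are the halves of $J$, then
$$R(s,J)=\tfrac12\big(R(s,J_0)+R(s,J_1)\big)+\tfrac12\big|R(s,J_1)-R(s,J_0)\big|.$$
Average this over the intervals $J$ of each length, and sum over all lengths above that of the smallest cells. The sum telescopes. On $\mathcal G$, for every $s$,
$$\sum_{\text{lengths}}\operatorname{avg}_J\big|R(s,J_1)-R(s,J_0)\big|\le4\alpha/\Delta.\tag{3}$$

Now let $J_0,J_1$ be cells $2i$ and $2i+1$ of a block $I$. The contribution of $X_I$ to $F(s,\mu)$ is constant on each cell, so it can be taken out of each maximum. Therefore
$$R(s,J_1)-R(s,J_0)=\hat D_{I,s,i}-D_{I,s,i},$$
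where $\hat D_{I,s,i}$ is a function of $O_I$. Let $\sigma_{I,s,i}\in\{-1,1\}$ be the sign of $\hat D_{I,s,i}$, taken to be 1 at zero.

From now on, "avg" is over a uniform depth, a uniform block of that depth, and a uniform row $(s,i)$. Put $U=\operatorname{avg}\sigma D$ and $Z=\operatorname{avg}|D|$. We bound $\mathbb EU$ from both sides.

We always have $\sigma D\ge|D|-2|\hat D-D|$. Different depths correspond to different lengths in (3), so $U\ge Z-8\alpha/(\Delta h)$ on $\mathcal G$. Off $\mathcal G$ we have $U\ge-Z$. Lemma 7 and Proposition 3 give $\mathbb EZ\ge\sqrt d$ and $\mathbb EZ^2\le2d$. By Cauchy–Schwarz,
$$\mathbb EU\ge\sqrt d-2\sqrt{2d/32}-\frac{8\alpha}{\Delta h}=\frac{\sqrt d}2-\frac{8\alpha}{\Delta h}.\tag{4}$$

For the upper bound, fix $I$ and put $S=\mathbb E[\bar X_I\bar X_I^{\mathsf T}]$. By Jensen's inequality, $S\preceq\mathbb E[X_IX_I^{\mathsf T}]$, which is the identity. Hence $\|S\|_F^2\le\operatorname{tr}S\le\gamma M$ by Lemma 8. Using Lemma 7 and $LM\le12Nd$, we get
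$$\mathbb E\|A_I\bar X_I\|_2^2=\operatorname{tr}(A_I^{\mathsf T}A_IS)\le\sqrt{50\gamma}\,LM\le Nd/9.$$
The vector $\sigma_I$ is a function of $O_I$, so
$$\mathbb E\langle\sigma_I,A_IX_I\rangle=\mathbb E\langle\sigma_I,A_I\bar X_I\rangle\le N\sqrt d/3.$$
Thus $\mathbb EU\le\sqrt d/3$, and (4) gives $\alpha\ge\Delta h\sqrt d/48$.

Finally, $\Delta=\Omega(\kappa/\varepsilon)$, $h=\Omega(\log n)$ and $d=\Omega\big((p/\kappa)/\log(2p/\kappa)\big)$. The theorem follows. $\square$

## VI. Conclusion

For shortcuts chosen independently of the weights and perturbed by independent Laplace noise, the optimal worst-case error is $\min\{p^2,n^{2/3}\}/\varepsilon$ up to logarithmic factors. Both the exponent in [1] and its crossover at $p\approx n^{1/3}$ are therefore limits of the design. With Gaussian noise the corresponding optimum is $\min\{p,n^{1/2}\}/\varepsilon$. Theorem 1 does not cover adaptive choices, correlated noise, or statistics other than shortcuts.

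For arbitrary pure mechanisms, Theorem 2 separates tree-width $\omega(\log n)$ from trees. We have no matching upper bound for that theorem. In particular, we leave open whether error $O(\log^2n/\varepsilon)$ is possible for all graphs of tree-width $O(\log n)$.

## VII. Appendix

### A. Proof of Lemma 1

Give every edge weight 2, and then lower the weight of $e$ to 1. The two weight functions are neighbors. If $e\in\Gamma_q$, then $d_q$ drops by exactly 1. The claim follows from the sensitivity condition in Definition 4. $\square$

### B. Proof of Lemma 2

Add an unmarked vertex $s_0$ before $s$, and start paths there. The *closed cost* of a path is the cost of those runs that do not contain its last vertex. As the path is extended, the closed cost increases exactly when the path steps from a marked vertex to an unmarked one.

Let $c^*$ be the least closed cost of a path to $v$. Call a path to $v$ *clean* if the vertex before $v$ is unmarked. A clean path of closed cost $c^*$ has cost $c^*+n+1$, while every path that is not clean costs at least $c^*+n+2$. It therefore suffices to prove, for each integer $c\ge0$, that
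$$\Pr[c^*=c\text{ and no clean path has closed cost }c]\le2\beta\Pr[c^*=c].\tag{5}$$
The lemma follows by summing over $c$.

Fix $c$. Grade by grade, reveal the mark of every out-neighbor of the end of a path of closed cost less than $c$. We count $s_0$ as revealed. This exploration determines whether $c^*\ge c$. Condition on an outcome with $c^*\ge c$. Apart from $v$, the unrevealed vertices are still marked independently with probability $\beta$.

Let $A$ be the set of vertices at which the closed cost of some path jumps from below $c$ to exactly $c$. For $c=0$, let $A=\{s_0\}$. The exploration determines $A$, and its vertices are revealed and unmarked. We have $c^*=c$ exactly when there is a *completion*, meaning a path from $A$ to $v$ that consists of unmarked vertices followed by marked vertices.

No completion contains a revealed marked vertex. Indeed, such a vertex ends a path of closed cost below $c$, and continuing along marked vertices to $v$ would give $c^*<c$. We may therefore delete all revealed marked vertices.

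Let $i$ be the grade of $v$. For $j\le i$, let $B_j$ be the event that some completion has its first marked vertex at grade $j$. The event $B_i$ gives a clean path of closed cost $c$.

For $j<i$, let $K_j$ be the set of remaining vertices $y$ of grade $j$ with both of the following properties.

- There is a path from $A$ to $y$ whose vertices other than $y$ are unmarked.
- There is a path from $y$ to $v$ whose vertices other than $y$ are marked.

The set $K_j$ does not depend on the unrevealed marks at grade $j$. The event $B_j$ holds exactly when $K_j$ contains a marked vertex. The event $B_{j+1}$ holds exactly when $K_j$ contains an unmarked vertex.

Condition on $K_j$. If it is empty or contains a revealed vertex, then $B_j\setminus B_{j+1}$ is impossible. Otherwise, $B_j\setminus B_{j+1}$ and $B_{j+1}\setminus B_j$ have probabilities $\beta^{|K_j|}$ and $(1-\beta)^{|K_j|}$. Averaging over $K_j$ gives
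$$\Pr[B_j\setminus B_{j+1}]\le\frac\beta{1-\beta}\Pr[B_{j+1}\setminus B_j].$$
This rearranges to
$$\Pr[B_j\setminus B_{j+1}]\le\frac\beta{1-2\beta}\big(\Pr[B_{j+1}]-\Pr[B_j]\big).$$

If a completion exists and $B_i$ fails, then $B_j\setminus B_{j+1}$ holds for some $j<i$. Summing the last inequality bounds the probability of this by $2\beta\Pr[B_i]$, because $\beta\le1/4$. Since $B_i$ implies $c^*=c$, averaging over the exploration proves (5). $\square$

### C. Proof of Lemma 3

Write "old" and "new" for the cost before and after the change. Then $\mathrm{old}(P)=\mathrm{new}(P)+n+|R|$. Let $Q$ be any $s$–$t$ path. If $Q$ avoids $R$, then $\mathrm{new}(Q)=\mathrm{old}(Q)\ge\mathrm{old}(P)>\mathrm{new}(P)$.

Otherwise, form $Q'$ by replacing the part of $Q$ between its first and last vertices in $R$ with the corresponding part of $R$. The two remaining parts of $Q$ avoid $R$, and their total cost is at most $\mathrm{new}(Q)$. Merging runs cannot increase the cost, so
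$$\mathrm{old}(P)\le\mathrm{old}(Q')\le\mathrm{new}(Q)+n+|Q'\cap R|.$$
Thus $\mathrm{new}(Q)\ge\mathrm{new}(P)+|R|-|Q'\cap R|$. This shows that $P$ is still cheapest. If $Q$ is also cheapest, then $Q'$ contains all of $R$, so $Q$ contains both ends of $R$. $\square$

### D. Proof of Lemma 4

Let $Z$ consist of the layers of gadget $g$ and up to two more layers on each side. It has $O(kb)$ vertices and spans $O(kb^2)$ edges. Call a run *short* if it has two or three vertices, and *long* if it has more. Fix a shortcut $q$.

*The structure of a bad shortcut.* Fix the labels. Consider the $s$–$t$ paths of $H$ that are optimal for the first four lexicographic criteria. This family does not depend on the bits.

Each vertex lies on at most two crossing edges of a path. So the sum of the $\eta_v$, read in base 3, determines the marked ends of the crossing edges with multiplicity. Sorting these by grade, and adding $s$ and $t$ if they are marked, gives the first and last vertex of every run. These vertices are thus the same for all paths in the family.

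The family is also closed under replacing a run by another all-marked path of $\Gamma_q$ with the same ends. Hence $d_q$ is a constant plus one term per run, namely the least penalty of such a path.

A run with one vertex has no penalty. The term of a short run involves at most two consecutive indices $i$, and so at most one free bit. If $q$ is bad for $g$, then the term of a long run, or the terms of three short runs, depend on bits of $g$. Choose these runs so that they contain edges of the gadget. For some edge $e$ of $\Gamma_q$ inside $Z$, one of the following events then holds.

(a) Some cheapest $s$–$t$ path has four consecutive marked vertices with middle edge $e$.

(b) Some cheapest $s$–$t$ path has a run containing $e$, and two other runs that are short and lie inside $Z$.

*Event (a).* Let $e$ be directed from $v$ to $v'$. Both ends are marked with probability $\beta^2$, and we condition on this. The parts of the path from $s$ to $v$ and from $v'$ to $t$ are themselves cheapest. So the event of Lemma 2 holds at $v$, and it also holds at $v'$ in the reversed graph. These two events depend on disjoint sets of grades and are independent. Hence (a) has probability at most $4\beta^4$.

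*Event (b).* Let $\mathcal E_j$ be the event that some cheapest $s$–$t$ path has a run containing $e$, and $j$ other runs that are short and lie inside $Z$. Then $\Pr[\mathcal E_0]\le\beta^2$.

For each marking in $\mathcal E_{j+1}$, unmark one of these other runs, say $R$. By Lemma 3 the new marking lies in $\mathcal E_j$. The probability of the old marking is at most $(2\beta)^{|R|}$ times that of the new one.

Given the new marking, fix one cheapest path. By Lemma 3 it contains both ends of $R$. There are at most $|Z|$ choices for the first vertex of $R$, and the last vertex is then determined by $|R|$. If $|R|=3$, there are at most $2b$ choices for the middle vertex. Therefore
$$\Pr[\mathcal E_{j+1}]\le|Z|\big((2\beta)^2+2b(2\beta)^3\big)\Pr[\mathcal E_j]=O(k^4/b)\Pr[\mathcal E_j].$$
So (b) has probability $\Pr[\mathcal E_2]=O(k^{10}/b^4)$.

Combining the two bounds with Lemma 1 gives
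$$\mathbb E\lambda_g\le O(k^{10}/b^4)\sum_{e\text{ inside }Z}\ \sum_{q:\,e\in\Gamma_q}c_q^r=O(\varepsilon^rk^{11}/b^2).\qquad\square$$

### E. Proof of Lemma 5

Since the labels are regular, flipping one bit changes at most $144k^2$ edge weights, each by $\tau$. Changing all the bits of $g$ thus moves each $d_q$ by at most $144k^3\tau$.

Replace the value of every bad shortcut by its value when the bits of $g$ are zero. By Proposition 1, each of the two laws of $Y$ moves by at most $144k^3\tau\lambda_g^{1/r}$ in TV. It remains to show that the modified laws are within $2^{-k}$ of each other.

Assign every other shortcut to a pair of free bits of $g$ that includes all the bits of $g$ on which it depends. This gives at most $k^2/2$ groups, whose noisy values are independent given the bits.

Each group has four possible laws. By (1) and Proposition 1, any two of them are within TV $288k^2\tau\varepsilon=288/k^3$. So the pointwise minimum of their densities has mass at least $1-864/k^3$. The group can therefore be sampled by first tossing a coin that is independent of the bits. With probability at most $864/k^3$ we consult its two bits. Otherwise we draw from a fixed distribution.

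If fewer than $k/2$ groups consult their bits, then some bit is never consulted. Any $k-1$ of the bits are uniform under both parity conditions, so the two laws then agree. By a union bound, the remaining case has probability at most
$$\left(\frac{k^2}2\cdot\frac{864}{k^3}\right)^{\lceil k/2\rceil}\le2^{-k}$$
for large $k$. $\square$

### F. Proof of Lemma 6

A block has at most $12PL2^k\le p^22^k$ vertices, including selectors. There are fewer than $2^h$ blocks. The total is at most $n^{2/3+1/24+1/4}\le n$.

Take one bag for each pair of consecutive layers, including the pairs that join a block to a child. For each selector, attach to the bag of its step a copy of that bag with the selector added. This gives a tree decomposition of width at most $6P\le p$.

Regard the selectors of a step as one more layer. The layers then form a rooted tree, and every edge joins adjacent layers. For large $W$, all weights are positive, and a shortest path between the ends of a route descends through this tree without turning back. All such paths have the same number of edges, so we may ignore $W$.

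The best selector for the arc of rise $z$ into $v$ gives weight $K\phi(z)+\Delta X_{v,z}$. Indeed, the selector indexed by $X_v$ gives this weight, and every other selector gives at least $K\phi(z)+\Delta$.

All descending paths between the ends of route $(s,\mu)$ have the same total rise. So minimizing $\sum\phi(z)$ over them is the same as minimizing $\sum(\phi(z)-\mu z)$. No threshold equals $\mu$. Each term therefore has a unique minimizer, namely the number of thresholds of its step below $\mu$. This is the rise taken by the route.

Choose $K$ so large that the signs cannot change this choice, and then choose $W$. The route is then shortest for every assignment of the signs. $\square$

### G. Proof of Lemma 7

Cells $2i$ and $2i+1$ of $I$ lie in a common cell of every proper ancestor of $I$. The two routes of row $(s,i)$ thus enter the block at the same height. Their rises differ only at step $\operatorname{rev}(2i\bmod L)$, which is less than $L/2$. From then on they run in parallel, one unit apart. So they use distinct arcs in every data step, which proves the first claim.

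For arcs $e,e'$ in data steps $t,t'$, let $\nu(e,e')$ be the number of rows that contain both. It bounds the absolute value of the corresponding entry of $A_I^{\mathsf T}A_I$. Signs that belong to no arc give zero columns.

Fix $e$. The rise at step $t$ takes any given value for at most $L$ cells. For each cell, at most one starting height leads through $e$. So at most $L$ rows contain $e$. Each row has two arcs in each data step, which gives
$$\nu(e,e')\le L,\qquad\sum_{e'\text{ in step }t'}\nu(e,e')\le2L.$$

Now let $g=|t-t'|>0$. The $g$ steps between layers $t$ and $t'$ include an aligned dyadic set of $2^j>g/4$ consecutive steps. Reversing their digits gives a full residue class modulo $L/2^j$. The total rise between these layers is nondecreasing in the cell index, and it therefore increases whenever that index grows by $L/2^j$. So it takes each value for at most $4L/g$ cells.

If a row contains both $e$ and $e'$, its route through $e$ passes within one unit of the tail of $e'$. This leaves three possible values for the total rise, so $\nu(e,e')\le12L/g$. Since data steps are $m$ apart,
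$$\sum_{e'}\nu(e,e')^2\le2L^2+2\sum_{i=1}^{d-1}\frac{24L^2}{im}\le50L^2.$$
The last step uses $\sum_{i<2^m}1/i\le m$. Summing over $e$ completes the proof. $\square$

### H. Proof of Lemma 8

Fix a vertex $v$ of block $I$ that holds a vector $X_v$. Write $\bar X_v(O_I)\in[-1,1]^{k+1}$ for the corresponding part of $\bar X_I$. Let $O'$ be the observation obtained when the mechanism is run with $X_v$ replaced by the all-ones vector. Then $O'$ is independent of $X_v$, and Hoeffding's inequality gives
$$\Pr\big[\langle X_v,\bar X_v(O')\rangle\ge\gamma(k+1)/2\big]\le e^{-\gamma^2k/8}.$$

The two inputs are at distance at most $4\Delta$. By Proposition 2, for every fixed choice of all signs, the laws of $O_I$ and $O'$ satisfy the privacy inequality with
$$\varepsilon'=252\Delta\varepsilon\le\gamma^2k/16,\qquad\delta'=\varepsilon'e^{\varepsilon'}\delta/\varepsilon\le e^{-k/2}.$$
Here we used $\delta/\varepsilon\le e^{-\kappa}\le e^{-k}$. Hence
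$$\Pr\big[\langle X_v,\bar X_v(O_I)\rangle\ge\gamma(k+1)/2\big]\le e^{-\gamma^2k/16}+e^{-k/2}\le\gamma/2,$$
provided that $C$, and with it $k$, is large enough.

The inner product never exceeds $k+1$. Therefore
$$\mathbb E\|\bar X_v(O_I)\|_2^2=\mathbb E\langle X_v,\bar X_v(O_I)\rangle\le\gamma(k+1).$$
Summing over $v$ proves the lemma. $\square$
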